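# A Deterministic Branch and Bound Algorithm in Polynomial Storage within a Constant Factor of Best-First Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best-first branch and bound evaluates few boxes but may have to store exponentially many. Depth-first search stores few boxes but may evaluate exponentially more, unless the minimum value is known beforehand. For any fixed bisection tree of depth $d$, we give a deterministic algorithm whose storage is polynomial in $d$ and whose number of evaluations is at most an absolute constant times that of best-first search. The bound holds on every instance and in every dimension. The inclusion function is arbitrary, provided that repeated evaluation on a box gives the same result. The algorithm uses the contents of its own lists in place of random samples, and compresses them whenever they prove to be a bad sample. The result is theoretical: the constant is large, and the storage bound is $O(d^{23})$ words.

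**Key words:** Global optimization, branch and bound, inclusion functions, storage, derandomization.

## 1. Introduction

We are concerned with the problem

$$\operatorname{Min}\{f(x)\mid x\in X\},\tag{1}$$

where $X\subseteq\mathbb R^n$ is a box. An inclusion function $F$ supplies an interval $[\underline F(Y),\overline F(Y)]$ containing the range of $f$ on each subbox $Y$. We write $f^*$ for the infimum in (1). A branch and bound method encloses $f^*$ by bisecting boxes, to some depth $d$, and discarding those whose lower bound is too large.

If $f^*$ is given in advance, a depth-first traversal discards boxes as early as possible and stores only $O(d)$ of them. Without $f^*$, the same traversal may spend almost all its time in regions that a good upper bound would have excluded. The best-first rule [15] always bisects a box with the least lower bound and avoids this waste. Its list, however, can grow in proportion to its running time.

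Jansson and Knüppel [7] designed their derivative-free method around the advantage of knowing $f^*$ early. They combine short depth-first descents with local optimization, and they try to assume as little as possible about the inclusion function. Their inner list is short, but their outer list need not be: it reaches 7902 entries for a problem in three variables. Their analysis also gives no bound on the work done before $f^*$ is found. This raises the following question. Can a deterministic method with small storage always work as economically as if it had been told $f^*$?

We show that it can, up to a constant factor, if small storage means storage polynomial in the depth. Suppose that best-first search stops after selecting $N$ boxes. Our algorithm meets the same stopping criterion with $O(N)$ evaluations and $O(d^{23})$ words (Theorem 5). The constants do not depend on $n$, $d$, $f$, $F$ or the tolerance. We need no derivatives, continuity, isotonicity or order of convergence. We do need the tree and its bounds to be fixed, that is, independent of the history of the search.

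The question has a long history outside interval analysis.

- Iterative deepening [10] may use $\Theta(N^2)$ evaluations.
- Karp, Saks and Wigderson [8] obtained the deterministic bound $N\exp(O(\sqrt{\log N}))$.
- Helmert, Lattimore, Lelis, Orseau and Sturtevant [5] obtained $O(N\log(C^*/\delta))$, also deterministically. Here $C^*$ is the optimal cost and $\delta$ measures the least gap between different bounds.
- With randomization, Pietracaprina, Pucci, Silvestri and Vandin [14] obtained $O(Nd\log^2N)$ on one processor, and Borst, Dadush, Huiberts and Kashaev [1] obtained $O(N\log^3N)$.
- For random trees, average-case comparisons are given in [16].

Each of these worst-case bounds exceeds $N$ by an unbounded factor. We know of no earlier deterministic bound $O(N)$ for general trees with storage polynomial in $d$. The methods above use much less storage than ours. Moreover, [1] and [8] count the distance travelled in the tree, whereas we count evaluations. The superlinear lower bound in [1] concerns finding the $N$-th smallest value exactly, which our algorithm does not have to do.

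The idea is as follows. A pruning threshold for many parts of the tree can be estimated from a small sample of these parts. A deterministic sample may be unrepresentative, but unrepresentative samples are rare and therefore have short descriptions. So we read the sample from the bits of a list that we want to store. Either the threshold is good and the search advances cheaply, or the list becomes shorter and can later be restored by evaluating $F$ again.

Several ingredients have precedents. The alternative between randomness and compression is used in catalytic computation [3]. The closest idea is due to Korten [11]. He simulates a large memory by a tree of compressed strings, in the manner of Merkle [12], and derives derandomization from assumed time-space lower bounds. Taking a threshold from a random subtree occurs in [1], and selection by groups in [4]. Our distinction between rounds with many and with few relevant subproblems follows [9], and the doubling of weights follows [2].

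The new part is a hierarchy of compressed lists, one for each size of subproblem, in which each list supplies the samples for the next size. Both outcomes of the alternative then make progress. No hardness assumption is needed, and only a constant factor is lost.

Section 2 describes the method, Section 3 analyses it, and Section 4 contains some conclusions. The algorithm is not intended for practical use, and we report no numerical results.

## 2. The Method

There are five main procedures. MINIMIZATION doubles a budget and calls VISIT, which covers the most promising boxes by repeated calls of SWEEP. A sweep passes subproblems to RESOLVE, which either solves the subproblem or compresses a string. RESOLVE in turn calls SAMPLE.

### 2.1. Notation

Fix a depth $d\ge1$, a tolerance $\varepsilon\ge0$, and a bisection rule that depends only on the path from $X$ to the current box. This defines a complete binary tree of boxes. In the notation of [7], $d=n\,n_{\rm d}\,n_{\rm it}$. Put $D:=d+1$.

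Number the nodes in preorder by the *positions* $\Omega:=\{1,\dots,2^D-1\}$, and let $Y_p$ be the box at position $p$. From now on, an *interval* is a set of consecutive positions.

An *evaluation* at $p$ returns $\underline F(Y_p)$ and an upper bound $\tilde f(p)\ge f^*$. The upper bound may come from the midpoint of $Y_p$ or from a local descent. Both numbers must depend only on $p$. Repeated evaluations are counted each time. A *word* holds one bound or $O(D)$ bits. All constants in $O(\cdot)$ are absolute.

Let $\varphi(p)$ be the largest value of $\underline F$ on the path from the root to $p$. The *key* of $p$ is

$$\kappa(p):=(\varphi(p),p),$$

and keys are ordered lexicographically. They are distinct and increase along each path from the root. Let $p_1,p_2,\dots$ be the positions in order of increasing key.

Best-first search selects the positions in this order. When it selects $p_i$, it has evaluated the root and the children of $p_1,\dots,p_{i-1}$. Let $U_i$ be the least upper bound among these. The search stops at

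$$N:=\min\{\,i\mid p_i\text{ is a leaf, or }U_i-\varphi(p_i)\le\varepsilon\,\},\tag{2}$$

after $2N-1$ evaluations. Let $L_d$ be the least value of $\varphi$ at a leaf. The leaves cover $X$, so $L_d\le f^*$, and therefore

$$N\le N^*:=|\{p\mid\varphi(p)\le f^*\}|.\tag{3}$$

The number $N^*$ counts the boxes that survive when $f^*$ is used for discarding from the start.

A *threshold* is a key or one of the symbols $\pm\infty$. It can be stored in $O(D)$ bits through its position, and its value is then recovered with at most $D$ evaluations. For $A\subseteq\Omega$ put

$$A[\tau]:=\{p\in A\mid\kappa(p)\le\tau\}.$$

Let $t(A,m)$ be the $m$-th smallest key in $A$, or $\infty$ if $|A|<m$. An *$m$-label* for $A$ is a threshold $\tau\ge t(A,m)$ that is either $\infty$ or the key of a position in $A$.

A set $A$ has *access cost* $\sigma\ge D$ if it can be produced from left to right, as a union of at most $\sigma/D$ disjoint intervals, with at most $\sigma$ evaluations. Theorem 1 provides three elementary procedures for such sets. SCAN lists $A[\tau]$ from left to right and can be stopped at any time. QUEUE computes $t(A,m)$ with few evaluations, and EXACT computes it in little storage.

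The parameters of the method are

$$\begin{aligned}
R&:=3D+2,&\eta&:=1/(4R),\\
W&:=128(\nu+D+8),&k&:=\text{the least power of }2\text{ with }k\ge WD^2,\\
S&:=32DW\log_2k,&P&:=KSkD^4,\\
z_0&:=KPkD^3,&z_j&:=2^jz_0.
\end{aligned}\tag{4}$$

Here $\nu=O(D^3)$ is the length of a *name*, defined in Section 2.4. The absolute integer constant $K$ is fixed in the proof of Theorem 4.

### 2.2. The outer loop

We keep a global upper bound $\overline F^*$ and a threshold $\ell$. To *visit* $p$ means to evaluate $p$ and its children and to lower $\overline F^*$ to the least upper bound found so far. If $p$ is a leaf, we also set $\ell:=\min\{\ell,\kappa(p)\}$. The task of VISIT($B$) is to visit at least the $B$ positions with the smallest keys.

**procedure** MINIMIZATION

Set $\overline F^*:=\infty$ and $\ell:=\infty$. For $B=1,2,4,\dots$ do the following.

- (M1) Call VISIT($B$).
- (M2) Traverse $H:=\{p\mid\kappa(p)<\ell,\ \varphi(p)<\overline F^*-\varepsilon\}$ depth first from the root. Abandon the traversal when $B$ members have been found.
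- (M3) If $|H|<B$, let $\underline F^*$ be the least value of $\varphi$ at the positions outside $H$ met in (M2). Return $\underline F^*$ and $\overline F^*$.

### 2.3. Sweeps and records

For large $B$, VISIT performs sweeps $r=1,\dots,R$. Each sweep does work of order $b$, where $b=z_J$ is chosen with $B/D\le b<2B/D$.

Sweep $r$ has a *cutoff* $\lambda_r<\infty$ and an *active set* $A_r$. It partitions $\Omega$ into intervals called *segments*. Each segment $Q$ receives a *weight* in $\{z_0,\dots,z_J\}$ and a threshold called its *label*. The *record* of $Q$ consists of its first position and its label. The *group* of the record is $Q\cap A_r$.

Sweep $0$ consists of the single segment $\Omega$, with weight $z_0$, label $-\infty$ and $A_0:=\Omega$. Starting from $\theta_0\equiv-\infty$, define

$$A_r:=\{p\mid\theta_{r-1}(p)\le\lambda_r\},\qquad
\theta_r(p):=\begin{cases}\text{the label of the segment of sweep $r$ containing $p$},&p\in A_r,\\ \theta_{r-1}(p),&p\notin A_r.\end{cases}\tag{5}$$

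A record of sweep $s<r$ is *alive* before sweep $r$ if its label exceeds all of $\lambda_{s+1},\dots,\lambda_{r-1}$. It is *chosen* in sweep $r$ if it is alive and its label is at most $\lambda_r$.

By induction on $r$, the groups of the alive records partition $\Omega$ (some may be empty), and $\theta_{r-1}$ equals the label on each of them. The set $A_r$ is the union of the groups of the chosen records.

**procedure** VISIT($B$)

- (V1) If $B\ge|\Omega|$, visit the whole tree depth first and return. Otherwise, if $B<Dz_0$, visit $p_1,\dots,p_B$ by the best-first rule and return.
- (V2) Choose $b=z_J$ as above and create the record of sweep $0$.
- (V3) For $r=1,\dots,R$, consider the alive records with label less than $\infty$. If there are none, return. Otherwise take them in order of increasing label until their total weight reaches $b$ or all have been taken. Let $\lambda_r$ be the last label taken, and call SWEEP($r$).

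The segments are determined by a *load* on the positions. Let $a_r(p)$ be the number of $s\in\{1,\dots,r-1\}$ with $p\in A_s$. Let $\omega_r(p)$ be the total weight of the records of sweeps $0,\dots,r-1$ that start at $p$. Put

$$\mu_r(p):=\mathbf 1_{p\in A_r}\Bigl(\mathbf 1_{\kappa(p)\le\theta_{r-1}(p)}+2^{a_r(p)-D}\Bigr)+\eta\,\omega_r(p),\tag{6}$$

and extend $\mu_r$ additively to sets. The first term pays for traversing old positions again. The second forces a position that is often active into a segment of its own. The third pays for reading old records.

### 2.4. Archives

There may be exponentially many records, so they cannot be kept explicitly. The records of sweep $r$ with weight $z_j$ are stored, from left to right, in *archive* $(r,j)$.

An archive is a sequence of *blocks* of $S$ bits each. A block of *height* $h$ represents $2^h$ consecutive records of the archive. A new record is padded to $S$ bits and appended as a block of height $0$.

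For $j<J$, the archive is *jammed* if its last two blocks have equal height. Nothing is appended to a jammed archive. It waits until the concatenation of these two blocks has been compressed to a *handle* of $S$ bits. The handle then replaces them, as one block of the next height. Thus the heights decrease strictly, except possibly for the last two. Since there are fewer than $2^D$ records, the archive has $O(D)$ blocks, each of height less than $D$.

Archive $(r,J)$ is never regarded as jammed and is never compressed. At the end of a sweep all its archives are frozen, whether jammed or not. To *read* the record with a given index, we expand the handles on the way from its block down to that record.

In sweep $r$, the *cursor* at a position $u$ consists of $u$ and the following data for every archive of an earlier sweep:

- the number of its records that start at or before $u$;
- the last such record and the next record, if they exist.

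A cursor contains records in plain form and no handles. There are at most $RD$ such archives, so a cursor has $O(D^3)$ bits.

The cursor shows where the next earlier record starts and what the value of $\omega_r$ is there. Moving it onto the start of a record requires at most one read, namely of the next record in the same archive. That record has the same weight. Between consecutive starts of earlier records, $\theta_{r-1}$, $a_r$ and membership in $A_r$ are constant. By (5), they can be found from the cursor and the cutoffs with $O(D^2)$ evaluations.

Let $Q$ be an interval with $\mu_r(Q)\le z$, so that $\omega_r(Q)\le z/\eta$. We cut $Q$ greedily from the left into *parts* $I$ satisfying

$$\omega_r(I\setminus\{\min I\})\le\frac{z}{\eta P}.\tag{7}$$

Each cut is caused by weight exceeding $z/(\eta P)$, and different cuts are caused by disjoint sets of positions. Hence there are at most $P$ parts.

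If $I'$ is a subinterval of a part $I$, the *name* of $A_r\cap I'$ consists of the cursor at $\min I$ and the endpoints of $I'$. Names are padded to a common length $\nu=O(D^3)$ that depends only on $D$. The set is produced from its name by moving the cursor to the right.

**procedure** SWEEP($r$)

Set $u:=1$. While $u\in\Omega$, do the following.

- (S1) Let $j$ be the least index for which archive $(r,j)$ is not jammed, and put $z:=z_j$.
- (S2) Let $Q$ be the longest interval starting at $u$ with $\mu_r(Q)\le z$. If $\mu_r(u)>z$, let $Q:=\{u\}$. Put $G:=Q\cap A_r$.
- (S3) If $|Q|=1$, take the label $\tau:=\infty$. Otherwise, if $j=0$, compute the label $\tau:=t(G,2z)$ by QUEUE. Otherwise call RESOLVE($G,z,w$), where $w$ is a copy of the last two blocks of the jammed archive $(r,j-1)$.
- (S4) If a label $\tau$ was obtained, make $Q$ a segment of weight $z$. Visit all positions in $G[\tau]$, append $(u,\tau)$ to archive $(r,j)$, and set $u:=1+\max Q$.
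- (S5) If a handle was obtained, put it in place of those two blocks and leave $u$ unchanged.

So when short segments can no longer be recorded, the sweep uses the data that it cannot store to process longer segments. When this fails, the data have been compressed.

### 2.5. Solving or compressing

In the next two procedures, ties between labels are broken by position. To *raise* a label to $\tau$ means to replace it by the maximum of itself and $\tau$. When an interval is cut, its pieces inherit its label.

**procedure** RESOLVE($G,z,w$), where $|w|=2S$

Put $y:=z/P$ and $c:=2y/(kD)$. Both are integers by (4). Start with the parts of $Q$, each labelled $-\infty$. Repeat the following steps $5P$ times, and then return the least label.

- (R1) Take an interval $I$ with the least label and call SAMPLE($G\cap I,c,w$). It returns a threshold $\tau$ or reports a *miss*.
- (R2) After a miss, shorten $w$ by one bit as in Theorem 2. If now $|w|=S$, return $w$ as a handle. Otherwise compute $\tau:=t(G\cap I,2y)$ by EXACT.
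- (R3) Raise the label of $I$ to $\tau$. If $\tau<\infty$, cut $I$ after the $y$-th position, from the left, of $(G\cap I)[\tau]$.

**procedure** SAMPLE($A,c,w$), where $|w|\ge S$

Cut $\Omega$ in a fixed way into $k$ intervals, called *cells*, each labelled $-\infty$. This is possible because $|\Omega|>z_0\ge k$ whenever the procedure is called. Read the first $S$ bits of $w$ as $32D$ *rows*, each consisting of $W$ numbers in $\{1,\dots,k\}$. The *pivot* of a cell $I$ is $t(A\cap I,2c)$.

Perform the following round for $i=1,\dots,32D$, and then return the least label.

- (A1) Choose the $k$ cells with the least labels, and number them from left to right.
- (A2) Use EXACT to compute the pivots of the cells whose numbers occur in row $i$. Let $\tau$ be the $(3W/16)$-th smallest of these $W$ values, counted with multiplicity.
- (A3) Call a chosen cell $I$ *full* if $|(A\cap I)[\tau]|\ge2c$. Find the full cells by scans that stop after $2c$ positions. Let $e$ be their number.
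- (A4) If $e>k/4$, or if $e<k/8$ and $\tau<\infty$, report a miss in round $i$ and return.
- (A5) Raise the label of each chosen cell that is not full to $\tau$. Cut each full cell after the $c$-th position found by its scan, and also at its middle. This gives at most three pieces, each of length at most $\lceil|I|/2\rceil$.

REMARKS.

1. VISIT uses no geometry. It applies to every fixed binary search tree of depth at most $d$, with absent nodes given the bound $+\infty$. An example is branching on $d$ binary variables. Branching rules that learn from other parts of the tree are not covered.

2. After termination, one further depth-first traversal outputs the leaves with $\varphi(p)\le\overline F^*$. They cover all global minimum points. This takes $O(D)$ words and $O(|\{p\mid\varphi(p)\le\overline F^*\}|)$ evaluations.

## 3. Complexity

We analyse the procedures from the inside out. We use the following result of Munro and Paterson [13]. An element of any prescribed rank in a sequence of $M$ distinct elements can be found deterministically, by comparisons, with $O(\log M)$ sequential passes and storage for $O(\log^2M)$ elements.

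In Theorems 1 and 2, the storage bounds exclude the storage needed to produce $A$. That storage is counted in Theorem 4.

**THEOREM 1.** *Let $A$ have access cost $\sigma$, and let $m\ge1$. There are deterministic procedures with the following properties.*

1. *SCAN lists the first $\min\{m,|A[\tau]|\}$ positions of $A[\tau]$ with $O(\sigma+m)$ evaluations and $O(D)$ words. The same holds if only positions up to a given depth are wanted.*
2. *QUEUE computes $t(A,m)$ with $O(\sigma+m)$ evaluations and words.*
3. *EXACT computes $t(A,m)$ with $O(D^2(\sigma+m))$ evaluations and $O(D^2)$ words.*

*Proof.* Call $p\in[u,v]$ an *entry* of this interval if $p$ has no parent in $[u,v]$. An entry is either $u$ or a right child of a proper ancestor of $u$. So there are at most $D$ entries, and their keys are found with $O(D)$ evaluations along the path to $u$. The intervals of $A$ have at most $\sigma$ entries altogether.

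1. Search depth first from the entries of each interval. Stay inside the interval, and do not descend below a key greater than $\tau$. Every further evaluation is at a child of a listed position.

2. Put all entries in a priority queue. Remove the least key $m$ times, each time inserting the children that lie in the same interval. Return the last key removed, or $\infty$ if the queue runs out earlier.

3. Let $A^h$ consist of the positions of $A$ of depth at most $h$. Put $t_h:=t(A^h,m)$ and $t_{-1}:=\infty$. Since $t_h\le t_{h-1}$, we have $t_h=t(A^h[t_{h-1}],m)$.

   The set $A^h[t_{h-1}]$ has at most $m$ members of depth less than $h$. Each of its other members is a child of one of these or an entry. Hence it has at most $3m+\sigma$ members. By statement 1 and [13], we obtain $t_h$ from $t_{h-1}$ with $O(D)$ scans, each costing $O(\sigma+m)$. Do this for $h=0,\dots,d$. ∎

The next two proofs use a simple potential. Given a set $T\subseteq\Omega$, an integer $h\ge1$ and a family of disjoint intervals, put

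$$\Psi:=\sum_I\max\{|T\cap I|-h,\,0\}.\tag{8}$$

Then $0\le\Psi\le|T|$, and no cut increases $\Psi$. A cut that leaves at least $h$ members of $T$ on each side decreases $\Psi$ by $h$.

**THEOREM 2.** *Let $A$ be produced from a name of $\nu$ bits with access cost at most $c$, and put $m:=kDc$. For every string $w$ with $S\le|w|\le2S$, the following statements hold.*

1. *SAMPLE($A,c,w$) uses $O(m)$ evaluations.*
2. *If there is no miss, it returns an $m$-label $\tau$ for $A$ with $|A[\tau]|\le34m$.*
3. *If there is a miss, one can compute a string $w'$ of length $|w|-1$ from which $w$ can be recovered, given $c$ and the procedure that produces sets from names. Each direction takes $O(Dm)$ evaluations.*

*All these computations use $O(kD+S)$ words.*

*Proof.* 1. Each set $A\cap I$ has access cost at most $c$. By Theorem 1, a round costs $O(WD^2c+kc)=O(kc)$. There are at most $32D$ rounds.

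2. Put $t:=t(A,m)$, and call a cell *relevant* if its label is less than $t$. Labels never decrease, so pieces of irrelevant cells remain irrelevant. We divide the rounds that start with a relevant cell into three types.

   (a) *Rounds with $\tau<t$.* Here $\tau<\infty$, so at least $k/8$ cells are full. Use (8) with $T=A[t]$ and $h=c$. Each full cell decreases $\Psi$ by at least $c$. Since $|T|\le m$, there are at most $8m/(kc)=8D$ such rounds.

   (b) *Rounds with $\tau\ge t$ and at most $k$ relevant cells.* All relevant cells are chosen, and each becomes irrelevant or is cut at its middle. After $D$ such rounds, every relevant cell has length $1$ and cannot be full. Hence there are at most $D+1$ such rounds.

   (c) *Rounds with $\tau\ge t$ and more than $k$ relevant cells.* All chosen cells are relevant. At least $3k/4$ of them become irrelevant, and the cuts add at most $k/2$ cells. So the number of relevant cells falls by at least $k/4$.

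   Initially there are $k$ relevant cells, and a round of type (a) or (b) adds at most $k/2$. Thus there are at most $4+2(9D+1)$ rounds of type (c). The three types together account for at most $27D+7<32D$ rounds, since $D\ge2$. Therefore no cell is relevant at the end.

   The returned label is thus at least $t$, and it is $\infty$ or a key in $A$. Every cell $I$ with label $\theta$ satisfies $|(A\cap I)[\theta]|<2c$ throughout. There are at most $k+16Dk\le17Dk$ cells. Hence the least label $\tau$ satisfies $|A[\tau]|\le34Dkc=34m$.

3. Suppose that the miss occurs in round $i$. Rank the $k$ chosen cells by their pivots. Pivots less than $\infty$ are distinct, and ties at $\infty$ are broken by position. Replace each number in row $i$ by the rank of its cell.

   Let $\mathcal E$ be the set of sequences in $\{1,\dots,k\}^W$ that have at least $3W/16$ terms $\le k/8$, or fewer than $3W/16$ terms $\le k/4$. This set does not depend on the problem instance.

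   The sequence of ranks belongs to $\mathcal E$. Otherwise its $(3W/16)$-th smallest term $\rho$ would satisfy $k/8<\rho\le k/4$. If $\tau<\infty$, then $e=\rho$. If $\tau=\infty$, then $e<\rho$. In neither case would (A4) report a miss.

   For a uniformly distributed sequence, each of the two conditions defining $\mathcal E$ is a one-sided deviation of at least $W/16$ in a sum of $W$ independent indicators. By Hoeffding's inequality [6], each has probability at most $\exp(-2W/16^2)$. Hence

   $$|\mathcal E|\le2\exp(-W/128)\,k^W.$$

   The lexicographic index of a member of $\mathcal E$ therefore needs at most $W\log_2k-W/128+2$ bits.

   Form a header from the name of $A$, the number $i$ in $D+5$ bits, and this index. By the choice of $W$, the header can be padded to exactly $W\log_2k-1$ bits. Let $w'$ be the header followed by $w$ with row $i$ deleted. Then $|w'|=|w|-1$. Finding the ranks requires all $k$ pivots and costs $O(kD^2c)=O(Dm)$.

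   To recover $w$, read the name and $i$ from the header. Rows $1,\dots,i-1$ are present in $w'$, so the first $i-1$ rounds can be repeated. This reproduces the cells chosen in round $i$. Compute their pivots, translate the stored ranks back into cell numbers, and reinsert the row. The cost is again $O(Dm)$.

   Conversion between a member of $\mathcal E$ and its index needs no evaluations. The number of members with a given prefix is a sum of $O(W^2)$ multinomial terms, each having $O(W\log k)$ bits, and these can be added one at a time. The conversion therefore takes polynomial time and $O(S)$ words. The remaining storage is dominated by the $O(kD)$ cells. ∎

**THEOREM 3.** *Suppose that every named subset of $G$ has access cost at most $c=2z/(PkD)$. Then RESOLVE($G,z,w$) uses $O(z)$ evaluations and returns one of the following:*

1. *a $2z$-label $\tau$ for $G$ with $|G[\tau]|\le408z$;*
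2. *a handle of $S$ bits from which $w$ can be recovered with $O(SDz/P)$ evaluations, given $z$ and the procedure that produces sets from names.*

*The constants do not depend on $K$.*

*Proof.* Theorem 2 applies with $m=2y$. The calls of SAMPLE and the scans in (R3) cost $O(Py)=O(z)$ in total. There are at most $S$ misses, each costing $O(D^2y)$. As $P\ge SD^2$, their total cost is also $O(z)$.

A handle results from exactly $S$ shortenings. Each shortening records the name of its own subproblem, so they can be undone in reverse order without repeating the rest of RESOLVE. By Theorem 2 this costs $O(SDy)$.

Now suppose that all $5P$ steps are completed. Put $t:=t(G,2z)$, and call an interval relevant if its label is less than $t$. While relevant intervals exist, (R1) takes one of them.

If $\tau<t$ in such a step, the cut leaves at least $y$ members of $G[t]$ on each side. By (8), this happens at most $2z/y=2P$ times, and each time it adds one relevant interval. If $\tau\ge t$, the number of relevant intervals falls by one. Initially there are at most $P$, so none remains after $2P+3P$ steps.

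The least label is therefore a $2z$-label for $G$. There are at most $6P$ intervals. Each contains at most $68y$ members of $G$ with keys up to its own label. This gives the bound $6P\cdot68y=408z$. ∎

The factor $1/P$ in the second alternative is essential. Expanding a handle requires reading older records, which requires expanding older handles, through as many as $R$ sweeps. The first statement of the next theorem shows that these costs do not accumulate.

**THEOREM 4.** *There is an absolute constant $K$ for which VISIT($B$) has the following properties. Statements 1 and 2 refer to the case $Dz_0\le B<|\Omega|$.*

1. *A record of weight $z$ from a completed sweep can be read with $O(SD^2z/P)$ evaluations. Every call of RESOLVE satisfies the hypothesis of Theorem 3.*
2. *The total weight $Z_r$ of the records of sweep $r$ is $O(b)$.*
3. *The $\min\{B,|\Omega|\}$ positions with the smallest keys are all visited.*
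4. *The procedure uses $O(B)$ evaluations and $O(D^{23})$ words.*

*Proof.* In the cases covered by (V1), statements 3 and 4 are immediate, because (4) gives

$$k=O(D^5),\quad S=O(D^4\log D),\quad P=O(D^{13}\log D),\quad z_0=O(D^{21}\log D).\tag{9}$$

So assume $Dz_0\le B<|\Omega|$. Every sweep terminates, since (S4) advances $u$ and an archive undergoes fewer replacements (S5) than it has records.

1. Reading a record of weight $z$ expands fewer than $D$ handles, each made by a call of RESOLVE with weight $2z$. If those calls satisfy the hypothesis of Theorem 3, the read costs at most

   $$C_1SD^2z/P,\tag{10}$$

   where $C_1$ is independent of $K$ and of the sweep. The names in a handle from sweep $r$ refer only to the cutoffs $\lambda_1,\dots,\lambda_r$ and the frozen archives of earlier sweeps. These remain available.

   We use induction on $r$. The record of sweep $0$ is stored in plain form. Assume (10) for all sweeps before $r$, and consider a part formed in sweep $r$ for weight $z$.

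   Moving a cursor through this part costs $O(D^2)$ at the start. For each record of weight $z'$ that is passed, it costs a further $O(D^2)+C_1SD^2z'/P$. Since $z'\ge P$, this is $O(SD^2z'/P)$. Each record passed adds at most one interval to the output. By (7) and $1/\eta\le16D$, every named subset of the part has access cost at most

   $$C_2\Bigl(D^2+\frac{SD^2}{P}\cdot\frac{16Dz}{P}\Bigr),$$

   with $C_2$ independent of $K$ and $r$.

   Put $c=2z/(PkD)$. By (4), the first term in the parentheses is at most $c/(2K)$, and the second equals $8c/K$. Fix $K\ge9C_2$. Then the access cost is at most $c$. This is the hypothesis of Theorem 3, and (10) follows for sweep $r$.

   The estimate also holds for $z=z_0$. In particular, whenever $|Q|>1$, the whole group $G$ has access cost at most $Pc\le z$.

2. By Theorem 3, a segment with $|Q|>1$, weight $z$, group $G$ and label $\tau$ satisfies

   $$\mu_r(Q)\le z,\qquad\tau\text{ is a $2z$-label for }G,\qquad|G[\tau]|\le408z.\tag{11}$$

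   Segments of length one have label $\infty$ and are never chosen. The labels less than $\infty$ of alive records are distinct, because apart from the initial label they are keys in disjoint groups. Each weight is at most $b$, so the records chosen in a sweep have total weight less than $2b$.

   Consider a record of weight $z$ from sweep $s\ge1$ that is chosen in sweep $r$. On its group, the first term of (6) sums to at most $408z$. On the same group $a_r=a_s+1$, so by (11) the second term sums to at most $2z$. Both bounds also hold for the record of sweep $0$. Consequently

   $$\mu_r(\Omega)\le820b+\eta\sum_{s<r}Z_s.$$

   By (S2), every segment $Q$ except the last has weight less than $\mu_r(Q)+\mu_r(1+\max Q)$. Summing over the segments gives

   $$Z_r\le2\mu_r(\Omega)+b\le1641b+\tfrac12\max_{s<r}Z_s.$$

   Since $Z_0\le b$, induction yields $Z_r\le3282b$.

3. Put $t:=t(\Omega,B)$ and

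   $$\Phi_r:=|\{p\mid\kappa(p)\le\min\{\theta_r(p),t\}\}|\le B.$$

   Consider a group $G$ created in sweep $r\ge1$, with weight $z$ and label $\tau$. If $\tau\ge t$, it contributes $|G[t]|$ to $\Phi_r$, which is at least its contribution to $\Phi_{r-1}$. If $\tau<t$, then (11) applies. The group then contributes at least $2z$ to $\Phi_r$ and, by (6), at most $z$ to $\Phi_{r-1}$.

   Hence all records with label less than $t$, including the initial one, have total weight at most $B+b$.

   Call sweep $r$ *thick* if $\lambda_r<t$ and the chosen records have total weight at least $b$. A record is chosen at most once, so there are at most $B/b+1\le D+1$ thick sweeps. By (V3), every other sweep chooses all alive records with label less than $t$.

   Suppose that a position $p$ with $\kappa(p)\le t$ is never visited. By (S4), $\theta_r(p)<\kappa(p)\le t$ for every $r$. In particular VISIT does not return early, and $p$ is active in every sweep that is not thick.

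   There are at least $R-(D+1)=2D+1$ such sweeps. In the last of them $a_r(p)\ge2D$, and so $\mu_r(p)\ge2^D>b$. Thus $p$ forms a segment of its own, receives the label $\infty$, and is visited. This is a contradiction.

4. By statements 1 and 2, reading all earlier records once and testing which are alive costs

   $$O(SD^2\cdot Rb/P)=O(b/D).\tag{12}$$

   To find $\lambda_r$, form the sequence in which each alive label less than $\infty$ is repeated as often as its weight, with the copies distinguished by a counter. Select its $b$-th smallest term, or its largest term if it is shorter than $b$. The sequence has length $O(B)$, so [13] needs $O(D)$ passes. By (12), these cost $O(b)$ evaluations.

   During the sweep we keep a cursor at $u$. Initializing it and moving it across $\Omega$ reads each earlier record at most once, which is covered by (12).

   For (S2), move a copy of the cursor to the right. Scan the active intervals with their thresholds $\theta_{r-1}$ and add up the load until it would exceed $z$. At most $z+1$ positions are listed. The copy is moved only onto records that start inside $Q$, because the next start and its weight are visible in advance. These records have total weight at most $z/\eta$. Finding $Q$, its parts and their cursors therefore costs

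   $$O\bigl(z+D^2+SD^2z/(\eta P)\bigr)=O(z).$$

   By statement 1 and Theorems 1 and 3, steps (S3) and (S4) also cost $O(z)$.

   Charge an iteration ending in (S4) to its new record. An iteration ending in (S5) costs $O(z_j)=O(z_{j-1})$ and performs one replacement in archive $(r,j-1)$. That archive undergoes fewer replacements than it has records. The whole sweep therefore costs $O(Z_r+b)=O(b)$, and all sweeps together cost $O(Rb)=O(B)$.

   It remains to count the storage. There are $O(D^2)$ archives. Those with $j<J$ have $O(D)$ blocks each, and those with $j=J$ have $O(1)$ records by statement 2. The parts and intervals of RESOLVE, with their cursors, take $O(PD^2)$ words. QUEUE takes $O(z_0)$ words. Reads are nested to depth at most $R$, because each refers to an earlier sweep, and each level takes $O(kD+S)$ words. By (9), the total is $O(D^{23})$. ∎

We can now prove the main result.

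**THEOREM 5.** *Let $F$ be any inclusion function for (1). Fix a bisection tree of depth $d\ge1$ whose evaluations depend only on the position, and let $\varepsilon\ge0$. Let $N$ be the number of boxes selected by best-first search, as in (2). Then the deterministic algorithm MINIMIZATION has the following properties.*

1. *It returns bounds $\underline F^*\le f^*\le\overline F^*$. Either $\overline F^*-\underline F^*\le\varepsilon$, or $\underline F^*=L_d$ and $\overline F^*\le U_N$. In the second case both bounds are at least as sharp as those of best-first search.*
2. *It uses at most $CN\le CN^*$ evaluations, where $C$ is an absolute constant.*
3. *It uses $O(d^{23})$ words, and at most $N\cdot D^{O(1)}$ operations apart from the evaluations.*

*Proof.* 1. The set $H$ in (M2) is an initial segment $\{p_1,\dots,p_g\}$ of the key order. Suppose that $g<B$. All members of $H$ have been visited by Theorem 4, and a visited leaf has key at least $\ell$. Hence $H$ contains no leaf.

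   It follows that $p_{g+1}$ exists. It is the root or a child of a member of $H$, so

   $$\underline F^*=\varphi(p_{g+1})\le L_d\le f^*\le\overline F^*.$$

   As $p_{g+1}\notin H$, we have $\varphi(p_{g+1})\ge\overline F^*-\varepsilon$ or $\kappa(p_{g+1})\ge\ell$. The first inequality gives the tolerance.

   In the second case, the leaf with key $\ell$ lies outside $H$, so it must be $p_{g+1}$. It is the first leaf in the key order, and therefore $\underline F^*=L_d$. Also $N\le g+1\le B$, so $p_1,\dots,p_N$ have been visited and $\overline F^*\le U_N$.

2. Let $B\ge N$. After (M1) we have $\overline F^*\le U_N$, and $\ell\le\kappa(p_N)$ if $p_N$ is a leaf. By (2), $p_N\notin H$. Thus $|H|<N\le B$, and the algorithm stops.

   The last budget is therefore less than $2N$. By Theorem 4, each iteration costs $O(B)$, and the budgets form a geometric sequence. The second inequality is (3).

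3. Storage is reused between iterations, so the bound of Theorem 4 applies.

   The estimates for evaluations remain valid if one unit is also charged for every scan, every read and every step of a procedure. Between two charged units, only $D^{O(1)}$ bit operations and comparisons occur. The one exception is the selection of the cutoffs, which makes $O(D^2)$ passes over sequences of length $O(B)$ in each call of VISIT. Both contributions are bounded by $N\cdot D^{O(1)}$. ∎

Apart from ties among the bounds, the order $N$ cannot be improved by a method that certifies its lower bound with a cover by boxes of the tree. Suppose that the boxes have nonempty interior, that $L\le L_d$, and that $g$ positions satisfy $\varphi(p)<L$. These positions form a subtree with $g+1$ boxes immediately below it. Each of those boxes must contain a member of any cover of $X$ by tree boxes with $\varphi\ge L$. Such a cover therefore has at least $g+1$ members.

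## 4. Conclusion

On a fixed bisection tree with reproducible bounds, a deterministic algorithm can come within a constant factor of the evaluations of best-first search while using storage polynomial in the depth. In particular, it stays within a constant factor of the number of boxes that survive when $f^*$ is known from the start. This does not rely on a successful local search or on the quality of the inclusion function. For cyclic bisection to relative width $\delta\le1/2$, the depth is $n\lceil\log_2(1/\delta)\rceil$, so the storage is polynomial in $n$ and $\log(1/\delta)$.

We have not optimized the constant or the exponent $23$, and both are far too large for computation. It remains open whether a deterministic algorithm can achieve $O(N)$ evaluations with the $O(d)$ storage of depth-first search. It would also be interesting to know whether any such algorithm must recode its lists, as ours does.

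## Appendix. Symbol Index

| Symbol | Meaning |
|---|---|
| $d,\ D$ | depth of the tree, and $d+1$ |
| $\Omega$ | positions in preorder |
| $\varphi(p),\ \kappa(p)$ | inherited lower bound and key of $p$ |
| $N,\ U_N$ | boxes selected by best-first search, and its upper bound |
| $N^*$ | number of positions with $\varphi(p)\le f^*$ |
| $L_d$ | least value of $\varphi$ at a leaf |
| $A[\tau]$ | positions of $A$ with key at most $\tau$ |
| $t(A,m)$ | $m$-th smallest key in $A$ |
| $B,\ b$ | budgets of VISIT and of one sweep |
| $R$ | maximal number of sweeps |
| $\lambda_r,\ A_r$ | cutoff and active set of sweep $r$ |
| $\theta_r,\ \mu_r$ | labels after sweep $r$, and load in sweep $r$ |
| $z_j,\ Z_r$ | weights of records, and their total in sweep $r$ |
| $\nu,\ S$ | lengths of a name and of a block |
| $k,\ W$ | cells chosen and cells sampled in one round |
| $P$ | maximal number of parts of a segment |
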